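# A short proof that the symmetric quadratic knapsack problem has a strongly polynomial FPTAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu (2012) proved that the symmetric quadratic knapsack problem (SQKP), with $n$ binary variables and non-negative integer data, has a fully polynomial time approximation scheme (FPTAS) that runs in $O(n^4\log\log n+n^4/\epsilon^2)$ time. That proof computes bounds on the optimal value and supplies them to an approximation scheme of Kellerer and Strusevich. We give a short, self-contained proof that needs neither component. It rests on one observation: a single number measures the cost of a partial solution, and its relevant values lie in two short intervals. Ordinary list trimming then yields a strongly polynomial FPTAS with the smaller running time $O(n^2\log n+n^2/\epsilon)$.

*Keywords:* Quadratic knapsack; Half-product; FPTAS; Strongly polynomial time; Dynamic programming

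## 1. Introduction

The symmetric quadratic knapsack problem, or problem (SQKP), is

$$\min\quad Z(x)=\sum_{1\le i<j\le n}\alpha_i\beta_j\big[x_ix_j+(1-x_i)(1-x_j)\big]+\sum_{j=1}^n\big[\mu_jx_j+\nu_j(1-x_j)\big]+\Gamma, \tag{1}$$

$$\text{s.t.}\quad \sum_{j=1}^n\alpha_jx_j\le A,\qquad x\in\{0,1\}^n, \tag{2}$$

where $A\ge 0$, and $\alpha_j,\beta_j,\mu_j,\nu_j$ and $\Gamma$ are non-negative integers. The zero vector is always feasible. We write $x^*$ for an optimal solution and $Z^*=Z(x^*)$.

The problem comes from machine scheduling. Kellerer and Strusevich (2010) introduced it to handle the total weighted completion time on a machine with a non-availability interval, and Xu (2012) showed that it also covers a two-machine generalization. It is NP-hard, so one looks for an FPTAS: an algorithm that, for any $\epsilon>0$, finds a feasible $x$ with $Z(x)\le(1+\epsilon)Z^*$ in time polynomial in the input size and $1/\epsilon$. An FPTAS is strongly polynomial if it performs a number of arithmetic operations and comparisons that is polynomial in $n$ and $1/\epsilon$, on numbers of polynomial length.

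Given bounds $L\le Z^*\le U$, the scheme of Kellerer and Strusevich (2010) takes $O((U/L)n^4/\epsilon^2)$ time. Xu (2012) obtained bounds with $U/L=O(n^2)$ by solving an auxiliary problem that minimizes the largest term of (1). A further refinement gave his main theorem, a strongly polynomial FPTAS with running time $O(n^4\log\log n+n^4/\epsilon^2)$. Halman et al. (2018) later designed approximation schemes for a broad class of non-separable objectives under nested knapsack constraints.

The work closest to ours in method concerns half-product minimization. Badics and Boros (1998) gave an FPTAS for that problem. Erel and Ghosh (2008) gave a faster one by dynamic programming, and also treated half-products with an added constant. Kellerer and Strusevich (2013) obtained running times quadratic in $n$ for positive convex half-products, with or without a knapsack constraint, and Kellerer et al. (2020) gave a fast scheme for a related common due date problem. The function (1) expands to a half-product plus a constant. However, its linear coefficients can then be negative and far larger in absolute value than $Z^*$. The costs of promising partial solutions therefore need not lie in one interval of length $O(Z^*)$.

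In this paper we show that they lie in *two* such intervals (Lemma 2(ii)). This allows problem (SQKP) to be treated like the linear knapsack problem, with one sorted list of partial solutions. The same list algorithm also locates $Z^*$, so no auxiliary optimization problem is needed. The resulting FPTAS runs in $O(n^2\log n+n^2/\epsilon)$ time on every instance of (1)–(2), with no convexity or ordering assumption and no bounds given in advance.

The other ingredients are borrowed. Trimming lists of partial solutions goes back to Ibarra and Kim (1975) and Lawler (1979). The dominance rule in Lemma 2(i) is the usual one for half-products, as in Erel and Ghosh (2008). Considering both the packed and the unpacked weight is an idea of Kellerer and Strusevich (2010). Estimating $Z^*$ from the coefficients of (1) follows Xu (2012), and binary search with an approximate test follows Hochbaum and Shmoys (1987) and Hassin (1992). No result of these papers is used in the proofs.

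Section 2 lists candidate bounds on $Z^*$, and Section 3 gives the list algorithm. Section 4 combines them into the FPTAS, and Section 5 concludes.

## 2. Candidate bounds on $Z^*$

Sort the numbers $\alpha_i\beta_j$ $(i<j)$, $\mu_j$, $\nu_j$ and $\Gamma$, keeping repetitions, as $c_1\le\dots\le c_m$, where $m=O(n^2)$. Let $C_0=0$ and $C_r=c_1+\dots+c_r$ for $1\le r\le m$.

**Lemma 1.** *We have $Z^*\le C_m$. If $C_r<Z^*$, then $C_{r+1}<2Z^*$.*

**Proof.** In (1), each of the $m$ numbers is multiplied by 0 or 1. Thus $Z^*$ is the sum of a sublist of $c_1,\dots,c_m$, and $Z^*\le C_m$. If $C_r<Z^*$, this sublist contains some $c_s$ with $s>r$. Hence $c_{r+1}\le c_s\le Z^*$, and $C_{r+1}=C_r+c_{r+1}<2Z^*$. $\square$

## 3. A list algorithm for a given bound

For $0\le k\le n$, let $A_k=\sum_{i\le k}\alpha_i$ and $B_k=\sum_{j>k}\beta_j$. For a partial solution $u\in\{0,1\}^k$, let $z(u)\ge0$ be the value of (1) with $n$ replaced by $k$ and $x$ by $u$. Define the *weight* and the *key* of $u$ by

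$$w(u)=\sum_{i\le k}\alpha_iu_i,\qquad p(u)=z(u)-B_k\,w(u).$$

We write $uv$ for $u$ followed by $v$. Given a number $U\ge0$, let

$$W_k=[-2U,\;2U]\;\cup\;[-A_kB_k,\;2U-A_kB_k].$$

**Lemma 2.** *Let $u,u'\in\{0,1\}^k$ and $v=(v_{k+1},\dots,v_n)\in\{0,1\}^{n-k}$.*

*(i) If $w(u')\le w(u)$, then $Z(u'v)-Z(uv)\le p(u')-p(u)$.*

*(ii) If $Z(uv)\le 2U$, then $p(u)\in W_k$.*

**Proof.** Put $b=\sum_{j>k}\beta_jv_j$, so that $0\le b\le B_k$. Let $t\ge0$ be the sum of the terms of (1) whose indices all exceed $k$, not counting $\Gamma$. Both $b$ and $t$ depend only on $v$. Collecting the terms with $i\le k<j$, we get

$$Z(uv)=z(u)+w(u)\,b+\big(A_k-w(u)\big)(B_k-b)+t \tag{3}$$

$$\phantom{Z(uv)}=p(u)+2b\,w(u)+A_k(B_k-b)+t. \tag{4}$$

Statement (i) follows from (4), since $b\ge0$.

For (ii), equation (3) gives

$$z(u)+B_k\min\{w(u),\,A_k-w(u)\}\le Z(uv)\le 2U.$$

If the minimum is $w(u)$, then $|p(u)|\le z(u)+B_kw(u)\le2U$. Otherwise, $p(u)+A_kB_k=z(u)+B_k(A_k-w(u))$ lies in $[0,2U]$. $\square$

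By (i), a lighter partial solution with almost the same key is an adequate substitute for a heavier one. By (ii), only keys in $W_k$ matter. The following algorithm uses just these two facts.

**Algorithm 1** (input: $U\ge0$ and $0<\eta\le1$).

1. Set $\delta=\eta U/n$. Let the list $S_0$ consist of the empty vector.
2. For $k=1,\dots,n$:
   - (a) List the one-bit extensions of the members of $S_{k-1}$ in non-decreasing order of weight. Delete every extension $u$ with $w(u)>A$ or $p(u)\notin W_k$.
   - (b) Start with $S_k$ empty and scan the remaining extensions in order. Append each $u$ to $S_k$, unless $S_k$ is non-empty and its last member $u'$ has $p(u')\le p(u)+\delta$.
3. Among the members of $S_n$ and the zero vector, return one that minimizes $Z$.

**Lemma 3.** *Algorithm 1 returns a feasible solution $x$ in $O(n^2/\eta)$ time. If $Z^*\le U$, then $Z(x)\le Z^*+\eta U$.*

**Proof.** Feasibility follows from Step 2(a).

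Along $S_k$, each key is smaller than the previous one by more than $\delta$. All keys lie in $W_k$, a union of two intervals of lengths $4U$ and $2U$. Hence $|S_k|\le 6n/\eta+2$. This also holds for $U=0$, when the keys are distinct and $W_k$ has at most two points.

Store each vector by its last bit, a pointer to its parent, and its values $w$ and $z$. For $u\in S_{k-1}$, these values are updated in constant time:

$$\begin{aligned}
w(u0)&=w(u), & z(u0)&=z(u)+\beta_k\big(A_{k-1}-w(u)\big)+\nu_k,\\
w(u1)&=w(u)+\alpha_k,\quad & z(u1)&=z(u)+\beta_kw(u)+\mu_k.
\end{aligned}$$

The extensions by 0 and the extensions by 1 each inherit the weight order of $S_{k-1}$, so one merge orders them all. Each iteration thus takes $O(n/\eta)$ time. Since $z=Z$ on $S_n$, the total time is $O(n^2/\eta)$.

Now suppose that $Z^*\le U$. We show by induction that, for each $k$, some feasible solution $x^k$ begins with a member of $S_k$ and satisfies $Z(x^k)\le Z^*+k\delta$. Take $x^0=x^*$.

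Given $x^{k-1}$, write it as $uv$ with $u\in\{0,1\}^k$. Then $u$ is listed in Step 2(a). We have $w(u)\le A$ and $Z(uv)\le Z^*+n\delta\le2U$, so by Lemma 2(ii), $u$ is not deleted. By Step 2(b), $S_k$ contains some $u'$, possibly $u$ itself, with $w(u')\le w(u)$ and $p(u')\le p(u)+\delta$. Therefore $x^k=u'v$ is feasible, and Lemma 2(i) gives $Z(x^k)\le Z(x^{k-1})+\delta$. This completes the induction.

Finally, $x^n\in S_n$, so $Z(x)\le Z(x^n)\le Z^*+\eta U$. $\square$

## 4. The strongly polynomial FPTAS

We may assume that $\epsilon\le1$, since a larger $\epsilon$ can be replaced by 1.

Xu's theorem already follows from the lemmas. By Lemma 1, the first $C_r$ with $C_r\ge Z^*$ satisfies $C_r\le2Z^*$. Run Algorithm 1 with $\eta=\epsilon/2$ for each $U\in\{C_0,\dots,C_m\}$ and keep the best output. By Lemma 3, this gives a $(1+\epsilon)$-approximation in $O(n^4/\epsilon)$ time, which is within Xu's bound. Binary search makes most of these runs unnecessary.

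**Algorithm 2** (input: $0<\epsilon\le1$).

1. Compute $C_0,\dots,C_m$. Set $l=0$ and $r=m$.
2. While $l<r$, set $q=\lfloor(l+r)/2\rfloor$ and let $x$ be the output of Algorithm 1 for $U=C_q$ and $\eta=1$. If $Z(x)\le2C_q$, set $r=q$; otherwise set $l=q+1$.
3. Return the output of Algorithm 1 for $U=2C_r$ and $\eta=\epsilon/4$.

**Theorem 1.** *Algorithm 2 is a strongly polynomial FPTAS for problem (SQKP), with running time $O(n^2\log n+n^2/\epsilon)$.*

**Proof.** We claim that $C_l\le2Z^*$ and $Z^*\le2C_r$ throughout Step 2. Both hold initially, by $C_0=0$ and Lemma 1. If $Z(x)\le2C_q$, then $Z^*\le2C_q$ because $x$ is feasible. If $Z(x)>2C_q$, then $C_q<Z^*$ by Lemma 3, and so $C_{q+1}<2Z^*$ by Lemma 1. This proves the claim.

The search ends with $l=r$, so $U=2C_r$ satisfies $Z^*\le U\le4Z^*$. By Lemma 3, Step 3 returns a feasible solution of value at most $Z^*+\epsilon U/4\le(1+\epsilon)Z^*$.

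Step 1 sorts $O(n^2)$ numbers. Step 2 makes $O(\log n)$ calls that take $O(n^2)$ time each, and Step 3 takes $O(n^2/\epsilon)$ time. Every weight, cost, key and bound is an integer whose absolute value is at most a fixed polynomial in $n$ and the largest input number. The threshold $\delta$ is such an integer times $\eta/n$. Hence all numbers have polynomial length. $\square$

## 5. Conclusion

We have given an elementary proof that problem (SQKP) has a strongly polynomial FPTAS, and have lowered the running time in Xu's theorem to $O(n^2\log n+n^2/\epsilon)$. The symmetry of the objective enters through identity (3), which both supplies the dominance rule and confines the keys to two short intervals. The term $n^2\log n$ comes only from locating $Z^*$. For any application in which an upper bound within a constant factor of $Z^*$ is already available, one call to Algorithm 1 suffices and takes $O(n^2/\epsilon)$ time.
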